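# Random Function Descent by Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random Function Descent (RFD) minimizes the conditional expectation of a random cost function, given its value and gradient at the current point. Benning and Döring proved that for isotropic Gaussian costs this is gradient descent with an explicit step size. We give a simpler proof. One differentiation of the covariance determines the conditional expectation up to a number and a vector, and both can be read off because it interpolates the observations. A convex combination then reduces the minimization to the gradient line. The proof needs no covariance matrix, no second derivative of the covariance and no case distinction. A short additional argument shows that no minimizer lies off the gradient line.

## 1 Introduction

Gradient descent is usually justified by minimizing a worst case bound on the cost. Benning and Döring [2] gave an average case justification. They model the cost as an isotropic Gaussian random function and minimize its 'stochastic Taylor approximation', the conditional expectation given one value and one gradient. Their main theorem [2, Thm. 4.2] says that this minimization over $\mathbb R^d$ results in a gradient step, whose length solves a one-dimensional problem.

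Their proof calculates the joint covariance of the value and all partial derivatives, finds these variables to be independent, and inserts the inverse covariance matrix into the Gaussian conditioning formula. It then solves a constrained linear problem on every sphere, with two cases depending on a sign. Chapter 5 of the thesis [1] is based on the same paper. We know of no other proof, so we compare with [2].

Related calculations appear elsewhere. Chouza et al. [3] determine the distribution of a Gaussian field after a gradient step and optimize the learning rate, with the direction prescribed. For gradients observed at several points, de Roos et al. [6] exploit the structure of the covariance matrix. Seung and Katzfuss [7] show that a prediction only depends on the derivatives along the displacements between the target and the observed points.

We instead use the classical correspondence between Gaussian conditioning and kernel interpolation [5], known as Hermite interpolation when derivatives are observed [e.g. 8, Ch. 16]. The stochastic Taylor approximation can then be found like an ordinary Taylor polynomial: write down its general shape and match value and gradient.

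**Our contributions and outline.** The purpose of this paper is a **simpler proof** of the theorem of Benning and Döring under their assumptions (Theorem 3.2). We also show that the gradient direction **does not depend on tie-breaking** (Proposition 3.3), a question set aside in [2].

- **Sec. 2** We recall RFD and the distributional assumption.
- **Sec. 3** We state the results and explain the idea. Complete proofs are in Section A.
- **Sec. 4** We compare the two proofs.
- **Sec. 5** We discuss limitations and the non-Gaussian case.

## 2 Random function descent on isotropic costs

Both definitions are taken from [2].

**Definition 2.1** (RFD). The first order stochastic Taylor approximation of a random function $\mathbf J$ on $\mathbb R^d$ around $w$ is the map $\theta\mapsto\mathbb E[\mathbf J(\theta)\mid \mathbf J(w),\nabla\mathbf J(w)]$. RFD moves from $w_n$ to a minimizer $w_{n+1}$ of the approximation around $w_n$.

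As in the formal definition [2, Def. D.1], the approximation is calculated for deterministic $w$, and the current iterate and its observations are inserted afterwards. It therefore suffices to study one step from a fixed point $w$. We use the version of the conditional expectation that is continuous in $\theta$.

**Definition 2.2** (Isotropic Gaussian cost). We write $\mathbf J\sim\mathcal N(\mu,C)$ if $\mathbf J$ is a Gaussian random function with

$$
\mathbb E[\mathbf J(w)]=\mu,\qquad \operatorname{Cov}(\mathbf J(w),\mathbf J(\tilde w))=C\bigl(\tfrac{\|w-\tilde w\|^2}{2}\bigr).
$$

We only assume what is needed to state the theorem: $\mathbf J$ is differentiable, $C$ is differentiable on $[0,\infty)$, and $C(0)$ and $C'(0)$ are non-zero. Then $C'$ is automatically continuous and $\nabla\mathbf J(w)\ne0$ almost surely (Section B). The function $C$ need not be monotone or decay.

## 3 Relation to gradient descent

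A Gaussian conditional expectation is an orthogonal projection. As a function of the displacement $x$, the centered approximation is therefore a linear combination of the covariances between $\mathbf J(w+x)$ and the observations. This gives it the shape

$$
a\,C\bigl(\tfrac{\|x\|^2}2\bigr)+C'\bigl(\tfrac{\|x\|^2}2\bigr)\langle b,x\rangle .
$$

At $x=0$ this function has value $aC(0)$ and gradient $C'(0)b$. Both have been observed, which identifies $a$ and $b$.

**Lemma 3.1** (Explicit stochastic Taylor approximation, cf. [2, Lem. 4.1]). *For $\mathbf J\sim\mathcal N(\mu,C)$ and $w,x\in\mathbb R^d$,*

$$
\mathbb E[\mathbf J(w+x)\mid \mathbf J(w),\nabla\mathbf J(w)]
=\mu+\frac{C\bigl(\frac{\|x\|^2}2\bigr)}{C(0)}(\mathbf J(w)-\mu)+\frac{C'\bigl(\frac{\|x\|^2}2\bigr)}{C'(0)}\langle x,\nabla\mathbf J(w)\rangle. \tag{1}
$$

On a sphere around $w$, every value of (1) is an average of the values at the two points where the sphere meets the gradient line. Leaving this line can therefore never help.

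**Theorem 3.2** (Explicit RFD, [2, Thm. 4.2]). *Let $\mathbf J\sim\mathcal N(\mu,C)$ and define*

$$
q_w(\eta):=\frac{C\bigl(\frac{\eta^2}2\bigr)}{C(0)}(\mathbf J(w)-\mu)-\eta\,\frac{C'\bigl(\frac{\eta^2}2\bigr)}{C'(0)}\|\nabla\mathbf J(w)\|,\qquad\eta\in\mathbb R. \tag{2}
$$

*Then RFD is the gradient descent*

$$
w_{n+1}=w_n-\eta_n^*\frac{\nabla\mathbf J(w_n)}{\|\nabla\mathbf J(w_n)\|},\qquad \eta_n^*\in\operatorname*{argmin}_{\eta\in\mathbb R}q_{w_n}(\eta). \tag{3}
$$

*More precisely, the stochastic Taylor approximation around $w_n$ has a minimizer if and only if $q_{w_n}$ has one, and every point of the form (3) minimizes it over $\mathbb R^d$.*

If $C'(r^2/2)=0$, as happens for oscillating or compactly supported covariances, then (1) is constant on the sphere of radius $r$. A tie-breaking rule could conceivably select any direction there. But such a sphere is never optimal.

**Proposition 3.3** (No other minimizers). *Every minimizer of the stochastic Taylor approximation around $w_n$ is of the form (3).*

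## 4 Relation to the original proof

The formula (1) and the idea of comparing points on a common sphere are due to [2]. Table 1 lists what has changed.

*Table 1: The two proofs of Theorem 3.2.*

| Task | Proof in [2] | Proof in Section A |
|---|---|---|
| Covariances | All pairs of values and partial derivatives, using $C''$ (Lem. G.2) | One differentiation of the kernel |
| Conditioning | Conditional Gaussian law, by a Cholesky decomposition (Thm. G.1) | Orthogonal projection |
| Coefficients | Set up the $(d+1)\times(d+1)$ covariance matrix, show it is diagonal, invert it | Match value and gradient |
| Direction | Constrained maximization and minimization (Lem. G.3, Cor. G.4), two sign cases, absorption of the sign into $\eta$ | One convex combination |

The independence of $\mathbf J(w),\partial_1\mathbf J(w),\dots,\partial_d\mathbf J(w)$, on which the original proof rests, is never invoked. The matching conditions are equivalent to the linear system solved in [2], but they can be read off without setting up that system.

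**Remark 4.1** (One derivative of the covariance suffices). The Matérn model with $\nu=3/2$ in [2, Table 1] has $C'(h)=-3\sigma^2s^{-2}e^{-\sqrt{6h}/s}$, so $C''(0)$ does not exist. The covariance formula of [2, Lem. G.2] then has to be read as a limit at distance zero. Our proof applies as written.

## 5 Limitations and extensions

1. The original proof is already elementary, and interpolation is a standard tool. The gain lies in the steps that are no longer needed.

2. Like [2], we do not claim that a minimizer exists, and indeed it may not. For the rational quadratic covariance $C(h)=(1+2h)^{-1}$ we have
$$
q_w(\eta)=\frac1{1+\eta^2}\Bigl(\mathbf J(w)-\mu-\frac{\eta}{1+\eta^2}\|\nabla\mathbf J(w)\|\Bigr).
$$
If $\mathbf J(w)-\mu>\frac12\|\nabla\mathbf J(w)\|$, this function is positive and tends to zero at infinity.

For mean square differentiable $\mathbf J$, the proof of Lemma 3.1 only uses the Gaussian assumption to identify the conditional expectation with an orthogonal projection. Without this assumption the projection is the best linear unbiased estimator. The same proofs therefore give the extension of [2, Sec. E.3] whenever the observed gradient is non-zero.

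## 6 Conclusion

Under isotropy the stochastic Taylor approximation has a single distinguished direction. Since the approximation reproduces the observed gradient, this has to be the gradient direction. Matching the observed value as well determines the step size problem.

## References

[1] F. Benning. *A Distributional View of High Dimensional Optimization*. PhD thesis, University of Mannheim, 2025. arXiv:2507.16315.

[2] F. Benning and L. Döring. "Random Function Descent". In: *Advances in Neural Information Processing Systems* 37 (2024), pp. 111248–111298. arXiv:2305.01377.

[3] M. Chouza, S. Roberts and S. Zohren. *Gradient descent in Gaussian random fields as a toy model for high-dimensional optimisation in deep learning*. 2018. arXiv:1803.09119.

[4] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[5] G. S. Kimeldorf and G. Wahba. "A correspondence between Bayesian estimation on stochastic processes and smoothing by splines". In: *Annals of Mathematical Statistics* 41 (1970), pp. 495–502.

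[6] F. de Roos, A. Gessner and P. Hennig. "High-Dimensional Gaussian Process Inference with Derivatives". In: *Proceedings of the 38th International Conference on Machine Learning* (2021), pp. 2535–2545.

[7] H. Seung and M. Katzfuss. *Scalable Derivative Gaussian Processes via Exact Gradient Reduction*. 2026. arXiv:2606.02909.

[8] H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.

---

# Appendix

## A Proofs

Fix $w$ and center the problem by setting

$$
\mathbf f(x):=\mathbf J(w+x)-\mu,\qquad T(x):=\mathbb E[\mathbf f(x)\mid\mathbf f(0),\nabla\mathbf f(0)].
$$

We use two textbook facts, stated in Section B: uncorrelated jointly Gaussian vectors are independent, and derivatives of $\mathbf f$ can be exchanged with covariances.

### A.1 Section 3: Relation to gradient descent

*Proof of Lemma 3.1.*

**Step 1: Shape.** Let $Y_1,\dots,Y_m$ be an orthonormal basis of the space $V\subseteq L^2$ spanned by the observations $\mathbf f(0),\partial_1\mathbf f(0),\dots,\partial_d\mathbf f(0)$. Then

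$$
T(x)=\sum_{i=1}^m\mathbb E[\mathbf f(x)Y_i]\,Y_i. \tag{4}
$$

Indeed, the sum is a function of the observations. Its difference from $\mathbf f(x)$ is centered and orthogonal to $V$, hence independent of them. Every $Y_i$ is a linear combination of the observations, and

$$
\mathbb E[\mathbf f(x)\mathbf f(0)]=C\bigl(\tfrac{\|x\|^2}2\bigr),\qquad
\mathbb E[\mathbf f(x)\nabla\mathbf f(0)]=\nabla_yC\bigl(\tfrac{\|x-y\|^2}2\bigr)\Big|_{y=0}=-C'\bigl(\tfrac{\|x\|^2}2\bigr)x. \tag{5}
$$

So there are a random number $a$ and a random vector $b$, not depending on $x$, such that

$$
T(x)=a\,C\bigl(\tfrac{\|x\|^2}2\bigr)+C'\bigl(\tfrac{\|x\|^2}2\bigr)\langle b,x\rangle. \tag{6}
$$

**Step 2: Interpolation.** Elements of $V$ equal their basis expansion. Evaluating and differentiating (4) at zero therefore gives $T(0)=\mathbf f(0)$ and $\nabla T(0)=\nabla\mathbf f(0)$. By (6), we also have $T(x)=aC(0)+C'(0)\langle b,x\rangle+o(\|x\|)$. Hence $a=\mathbf f(0)/C(0)$ and $b=\nabla\mathbf f(0)/C'(0)$, which is (1). ∎

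*Proof of Theorem 3.2.* Let $u:=\nabla\mathbf J(w)/\|\nabla\mathbf J(w)\|$ and $q:=q_w$. By Lemma 3.1 we have $q(\eta)=T(-\eta u)$. For any $x$ with norm $r$, the Cauchy–Schwarz inequality lets us write $\langle x,u\rangle=p(-r)+(1-p)r$ with $p\in[0,1]$. For fixed $r$, the expression (1) is affine in $\langle x,u\rangle$, so

$$
T(x)=p\,q(r)+(1-p)\,q(-r)\ \ge\ \min\{q(r),q(-r)\}. \tag{7}
$$

Thus $T$ and its restriction $q$ have the same infimum, and one attains it if and only if the other does. In particular, $-\eta^*u$ minimizes $T$ whenever $\eta^*$ minimizes $q$. ∎

### A.2 Section 3: Ruling out ties

This part is not needed for Theorem 3.2. It uses the integrating factor familiar from Grönwall's inequality.

*Proof of Proposition 3.3.* A minimizer of $T$ on the line $\mathbb Ru$ yields a minimizer of $q$, so it has the claimed form. Suppose that $T$ attains its minimum $M$ at some $x\notin\mathbb Ru$. Then $r>0$ and $0<p<1$ in (7). Since $q\ge M$, this forces $q(r)=q(-r)=M$.

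With $k(\eta):=C(\eta^2/2)$ and $\beta:=-\|\nabla\mathbf J(w)\|/C'(0)\neq0$, equation (2) reads $q=ak+\beta k'$. As $k$ is even and $k'$ is odd, $M=\frac12(q(r)+q(-r))=ak(r)$. Therefore

$$
\frac{d}{d\eta}\Bigl[\beta e^{a\eta/\beta}\bigl(k(\eta)-k(r)\bigr)\Bigr]=e^{a\eta/\beta}\bigl(q(\eta)-M\bigr)\ge0 .
$$

The bracket is non-decreasing and vanishes at $\eta=\pm r$, so it vanishes on $[-r,r]$. Then $C$ is constant on $[0,r^2/2]$, contradicting $C'(0)\ne0$. ∎

## B Technical

We rely on the following standard facts [e.g. 4, Ch. 1], which also underlie the proof in [2].

1. Uncorrelated, jointly Gaussian random vectors are independent.
2. If linear combinations of a centered Gaussian family converge almost surely, then they converge in $L^2$. All such limits are centered and jointly Gaussian with the family.

Applied to difference quotients, the second fact shows that $\mathbf f$ and $\nabla\mathbf f$ are centered and jointly Gaussian. It also gives $\partial_j\mathbb E[\mathbf f(y)Y]=\mathbb E[\partial_j\mathbf f(y)Y]$ for every $Y\in L^2$.

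It remains to confirm the two regularity claims of Section 2, which are implicit in [2]. Equation (5) uses neither of them, and for $t\ne0$ it gives

$$
-C'\bigl(\tfrac{t^2}2\bigr)=\mathbb E\Bigl[\frac{\mathbf f(te_1)-\mathbf f(0)}{t}\,\partial_1\mathbf f(0)\Bigr].
$$

The right side is continuous in $t\neq0$ and tends to $\operatorname{Var}(\partial_1\mathbf f(0))$ as $t\to0$. By the mean value theorem this limit equals $-C'(0)$. So $C'$ is continuous on $[0,\infty)$. Moreover, $\partial_1\mathbf J(w)$ is Gaussian with non-zero variance, so $\nabla\mathbf J(w)\ne0$ almost surely.
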